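# Learning Gaussian Factorized Causal Representations under Unknown Noise: Polynomial Time from Six Cells per Condition When Linear Probes Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized causal representations explain a cell's response to a drug through latent variables tied to the treatment, the context and their interaction. Their theory assumes a noiseless invertible decoder and exact knowledge of the distribution in each condition. We allow the decoder to be an arbitrary unknown Markov kernel, and we observe six cells per condition. We assume conditionally independent Gaussian latent variables, whose means and variances vary across conditions according to a bounded, full-dimensional, approximately log-concave law.

We first show that a few testable moment identities certify disentanglement, with error bounds that do not depend on the decoder. We then give an algorithm that learns the representation whenever supervised linear probes on given features could estimate, with small bias, the first four powers and the pairwise products of the latent variables. Its time and sample complexity are polynomial. It recovers the standardized latent means up to permutation and sign. On single cells, it nearly matches the best low-bias supervised probe of the same norm. The required probes exist, on suitable features, for every injective kernel. They have polynomial norm for a class of wide nonlinear decoders with arbitrarily dependent count noise.

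## 1 Introduction

Perturbation screens measure how cells from different backgrounds react to different drugs (McFarland et al., 2020; Srivatsan et al., 2020). To separate shared effects from context-specific ones, Mao et al. (2024) introduced Factorized Causal Representations (FCR). The latent state of a cell has a context block $\mathbf z_x$, a treatment block $\mathbf z_t$ and an interaction block $\mathbf z_{tx}$. They gave conditions for identifying these blocks.

Two obstacles separate such results from data. First, expression is assumed to be an invertible function of the latent state. Sequencing is noisy, and the noise is unknown, depends on the state and may be correlated across genes. Second, the proofs use second derivatives of the density in each condition. Yet one screen analyzed by Mao et al. has about 90 cells per treatment–context pair and is fitted with 128 latent coordinates. Identifiability also leaves open whether the representation can be found efficiently.

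We address these questions for the Gaussian priors with which FCR is implemented. Suppose that the latent means and variances vary sufficiently across conditions (Assumption 4.1). Suppose also that a user who knew the latent variables could train low-bias linear probes for a few of their monomials (Assumption 5.1). Our main result, Theorem 5.2, says that the representation can then be learned without latent labels, in polynomial time, from six cells in each of polynomially many conditions. The algorithm knows neither the decoder nor the noise law. Along the way we obtain a certificate of disentanglement that applies to any encoder and needs no assumption on the decoder (Theorem 4.3).

The usual proofs differentiate with respect to the latent variables. We differentiate with respect to the parameters of the prior instead. The mean of any statistic of a cell solves a heat equation in each pair of latent mean and variance, and the decoder only supplies the initial condition. Applying the heat operator to two cubic expressions in such means produces a perfect square. The square singles out the affine functions of the latent means, and it continues to do so after a convex relaxation.

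## 2 Related Work

**Identifiability under noise.** FCR builds on nonlinear ICA with auxiliary variables (Hyvärinen et al., 2019; Khemakhem et al., 2020). Known additive noise can be removed by deconvolution (Khemakhem et al., 2020). Poisson noise and negative binomial noise of fixed shape can be removed similarly (Lopez et al., 2024). Yi et al. (2026) allow an embedding followed by a kernel shared by all candidate models. Hälvä et al. (2021) treat unknown additive noise using dependence between observations. Zheng et al. (2025) allow general noise given three conditionally independent measurements of the same latent state, following Hu and Schennach (2008). Our six cells have six different latent states. All of these results concern exact distributions.

**Finite samples.** Lyu and Fu (2022) give finite-sample bounds for contrastive nonlinear ICA with invertible mixing. Lee et al. (2026) give them for causal representations with a linear decoder. Small groups of exchangeable samples have been used for mixtures (Vandermeulen and Scott, 2019) and for causal discovery (Guo et al., 2023). We know of no earlier polynomial-time guarantee for nonlinear ICA with auxiliary variables under an unknown, non-additive noise law.

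**Borrowed techniques.** Turning a sum-of-squares proof into an algorithm is an established method (Barak et al., 2015). Our demixing step is Jennrich's simultaneous diagonalization (Leurgans et al., 1993). The differential identities in Appendix A.2 are low-order cases of the recursion for conditional cumulants (see Friz et al., 2022). Our contribution is to use them, stably, to eliminate an unknown decoder.

## 3 Preliminaries

### 3.1 Generative Model

A *condition* is a pair $(\mathbf t,\mathbf x)$ of a treatment and a context, drawn independently from two populations. Given the condition, cells are independent, and each is generated by

$$
\mathbf z\sim\bigotimes_{i=1}^n \mathrm{Normal}(\mu_i,s_i),\qquad \mathbf y\sim K(\cdot\mid \mathbf z).
$$

The means and variances $\theta=(\mu,s)\in\mathbb R^{2n}$ are unknown functions of $(\mathbf t,\mathbf x)$. For coordinates in $\mathbf z_x$ they depend only on $\mathbf x$, and for those in $\mathbf z_t$ only on $\mathbf t$. For those in $\mathbf z_{tx}$ they depend on both.

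The decoder $K$ is an arbitrary Markov kernel, the same in all conditions. It absorbs any affine change of a latent coordinate, so we normalize $\mathbb E\mu_i=0$ and $\mathbb E\mu_i^2=1$. We write $\|f\|_p=(\mathbb E|f(\theta)|^p)^{1/p}$.

The data are $N$ independent conditions with six cells each. Only the grouping of cells into conditions is used, except when we assign coordinates to blocks.

### 3.2 Model Identifiability

A noisy cell does not determine its latent state. We therefore ask for statistics that are correct on average.

**Definition 3.1 (Response).** The *response* of an integrable statistic $S(\mathbf y)$ is $f_S(\theta)=\mathbb E[S(\mathbf y)\mid\theta]$.

**Definition 3.2 (Component-wise recovery).** Statistics $S_1,\dots,S_n$ *recover the latent means with error $\eta$* if there are a permutation $\pi$ and signs $\varsigma_j$ such that $\|\varsigma_j f_{S_j}-\mu_{\pi(j)}\|_2\le\eta$ for all $j$.

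Averaging such statistics over the cells of a new condition estimates its latent means. Note also that the expectation of a product of at most six responses has an unbiased estimator: evaluate each statistic on a different cell of the same condition.

## 4 Identifiability Results

The results of this section need one assumption, which concerns only the prior.

**Assumption 4.1 (Population sufficiency).** The vector $\theta$ has a density $\rho$. There are a number $\Lambda\ge\max(n,2)$, a log-concave probability density $\rho_0$ and a point $\theta^\circ$ such that:

1. $\rho_0/\Lambda\le\rho\le\Lambda\rho_0$;
2. $\rho_0$ vanishes outside $[-\Lambda,\Lambda]^n\times(0,\Lambda]^n$;
3. $\rho_0\ge e^{-\Lambda}\sup\rho_0$ on the cube $\theta^\circ+[-1/\Lambda,1/\Lambda]^{2n}$.

The coordinates of $\theta$ may be correlated. The assumption is stronger than the finite linear independence condition of Mao et al. (2024), but unknown noise makes some strengthening necessary. Suppose there are only finitely many treatments and contexts. Give each a widely separated Gaussian code, and let the decoder emit the observed law of the nearest pair of codes. This model has no interaction block, yet it matches every condition to any desired accuracy in total variation.

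### 4.1 Identifiability up to an affine map

For four responses $f_1,\dots,f_4$, define

$$
\kappa=f_3-3f_1f_2+2f_1^3,\qquad \lambda=f_4-f_1f_3-3f_2^2+3f_1^2f_2. \tag{1}
$$

Both vanish when $f_1,\dots,f_4$ are the first four moments of a Gaussian. We say that $f_1$ *passes the cubic test at level $\varepsilon$* if $\|f_1\|_6\le\Lambda^3$ and there are responses $f_2,f_3,f_4$ with $\mathbb E(\kappa^2+\lambda^2)\le\varepsilon^2$. The four underlying statistics need not be powers of one another.

**Theorem 4.2.** *There are absolute constants $C,c>0$ with the following property. Under Assumption 4.1, for any decoder $K$, if $f_1$ passes the cubic test at level $\varepsilon\in(0,1]$, then*

$$
\min_{a\in\mathbb R^n,\,b\in\mathbb R}\|f_1-a\cdot\mu-b\|_2\le\Lambda^C\varepsilon^c .
$$

The proof appears in Appendix A.2. The bound involves neither the decoder, nor the number of genes, nor the variance of the statistics.

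### 4.2 Component-wise identifiability

For $i\ne l$, the product $\mu_i\mu_l$ is the mean of $z_iz_l$. In contrast, $\mu_i^2$ is far from every response. This separates the axes.

**Theorem 4.3.** *There are absolute constants $C,c>0$ with the following property. Under Assumption 4.1, for any decoder $K$, let $S_1,\dots,S_n$ have responses of mean zero and variance one that pass the cubic test at level $\varepsilon\in(0,1]$. Suppose that for all $j\ne l$ there is a response $h_{jl}$ with $\|f_{S_j}f_{S_l}-h_{jl}\|_2\le\varepsilon$. Then $S_1,\dots,S_n$ recover the latent means with error $\Lambda^C\varepsilon^c$.*

The proof appears in Appendix A.3. Each hypothesis on the statistics concerns expectations of products of at most six responses. Given $n$ and $\Lambda$, a trained encoder can therefore be certified on held-out conditions, with no ground truth.

## 5 Methodology

We now search for such statistics among linear functions of a feature map $\Phi(\mathbf y)\in\mathbb R^D$ whose first coordinate is $1$. The features may be raw counts, polynomials or the output of a fixed network. Write $m(\theta)=\mathbb E[\Phi(\mathbf y)\mid\theta]$.

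**Assumption 5.1 (Linear probes).** There are $B\ge\Lambda$ and $\varepsilon>0$ such that $\mathbb E\|\Phi(\mathbf y)\|^{12}\le B^{12}$ and the following holds. For each monomial $p(\mathbf z)$ of the form $z_i^k$ with $1\le k\le4$, or $z_iz_l$ with $i\neq l$, there is a vector $w$ with

$$
\|w\|\le B,\qquad \big\|\langle w,m\rangle-\mathbb E[p(\mathbf z)\mid\theta]\big\|_6\le\varepsilon .
$$

The probes are unknown. They need only have small bias, and may be very noisy on individual cells. The features may also contain arbitrary other functions of the cell.

The algorithm has three components:

1. a convex program that finds the span of the latent means (Section 5.1);
2. a spectral step that finds the axes in this span (Section 5.2);
3. a variance minimization that makes the statistics accurate on single cells (Section 5.3).

It uses the estimate $\hat M$ of $M=\mathbb E\,m^{\otimes6}$ obtained by averaging $\Phi(\mathbf y^1)\otimes\dots\otimes\Phi(\mathbf y^6)$ over conditions. Because of the constant feature, $\hat M$ gives an estimate $\hat{\mathbb E}$ of the mean of any polynomial of degree at most six in $m$. Let $\hat V$ and $\hat\Sigma$ be the positive semidefinite parts of the resulting estimates of $\mathbb E\,mm^\top$ and $\Sigma=\mathrm{Cov}(m)$. Let $\hat W$ be the average of $\Phi\Phi^\top$ over the first cell of each condition.

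We set $\tau=\Lambda^{-C_0}$ and $\xi=\varepsilon^{c_0}$, for absolute constants $C_0,c_0$ fixed in the proof.

### 5.1 Convex Relaxation

Let $w=(w_1,\dots,w_4)\in\mathbb R^{4D}$ and $f_k=\langle w_k,m\rangle$. Then $\kappa$ and $\lambda$ are cubic polynomials in $w$. A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most six in $w$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le3$. We impose

$$
\tilde{\mathbb E}\hat{\mathbb E}(\kappa^2+\lambda^2)\le\varepsilon,\qquad
\tilde{\mathbb E}\hat{\mathbb E}f_1^6\le\Lambda^{15},\qquad
\tilde{\mathbb E}(1+\|w\|^2)^3\le200B^6. \tag{2}
$$

Put $X=\tilde{\mathbb E}\,w_1w_1^\top$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $Y=X^{1/2}\hat\Sigma X^{1/2}$, with orthonormal eigenvectors $y_j$. Subject to (2), maximize

$$
\Psi(X)=\sum_j\min(\sigma_j,\tau)
$$

to within $\tau/4$. This objective is concave, since $Y$ has the same spectrum as $\hat\Sigma^{1/2}X\hat\Sigma^{1/2}$.

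Let $\hat n$ be the number of eigenvalues above $\tau/3$. For $j\le\hat n$, set

$$
u_j=X^{1/2}y_j/\sqrt{\sigma_j},\qquad F_j=\langle u_j,m\rangle-\hat{\mathbb E}\langle u_j,m\rangle .
$$

### 5.2 Demixing

On symmetric $\hat n\times\hat n$ matrices, with the Frobenius inner product, form the quadratic form

$$
q(Q)=\min_{w\in\mathbb R^D}\Big\{\hat{\mathbb E}\big(F^\top QF-\langle w,m\rangle\big)^2+\varepsilon^2B^{-2}\|w\|^2\Big\}.
$$

Let $\hat P$ project onto its top $\hat n$ eigenvectors. Draw independent standard Gaussian elements $G,G'$ of this matrix space. Let $p_1,\dots,p_{\hat n}$ be the unit left eigenvectors of $(\hat PG)(\hat PG')^{-1}$. Using the constant feature, write $p_j^\top F=\langle w_j^\circ,m\rangle$.

### 5.3 Variance Minimization

For each $j$, minimize $w^\top\hat Ww$ to within $\varepsilon$, subject to

$$
\|w\|\le B,\qquad (w-w_j^\circ)^\top\hat V(w-w_j^\circ)\le6\xi^2 .
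$$

Output $S_j=\langle w,\Phi\rangle$.

### 5.4 Guarantee

The supervised benchmark for coordinate $i$ is

$$
\mathrm{OPT}_i=\min\big\{\mathbb E(\langle w,\Phi(\mathbf y)\rangle-z_i)^2:\ \|w\|\le B,\ \|\langle w,m\rangle-\mu_i\|_2\le\varepsilon\big\}.
$$

**Theorem 5.2.** *There are absolute constants $C_1,C_2$ with the following property. Let $\eta\in(0,1)$. Suppose that Assumption 4.1 holds, and that Assumption 5.1 holds with $\varepsilon=(\eta/\Lambda)^{C_1}$. Given $\Lambda,B,\eta$ and $N\ge(B/\eta)^{C_2}$ conditions with six cells each, the algorithm runs in time polynomial in $N$ and $D$. With probability at least $1-\eta$, it finds $\hat n=n$, and for some permutation $\pi$, some signs $\varsigma_j$ and all $j$,*

$$
\|\varsigma_jf_{S_j}-\mu_{\pi(j)}\|_2\le\eta,\qquad
\mathbb E\big(\varsigma_jS_j(\mathbf y)-z_{\pi(j)}\big)^2\le(1+\eta)\,\mathrm{OPT}_{\pi(j)}+\eta .
$$

The proof appears in Appendix A.4. The sample size does not depend on $D$. The required bias $\varepsilon$ does not depend on $B$, so a harder decoder costs more data but does not limit the accuracy.

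Switched experiments, as in Mao et al. (2024), then sort the coordinates into blocks. Let $\mathbf t',\mathbf x'$ be independent copies of $\mathbf t,\mathbf x$.

**Corollary 5.3.** *In Theorem 5.2, suppose that $10\eta\le\gamma\le1$. Suppose that for every interaction coordinate $i$, both $\mu_i(\mathbf t,\mathbf x)-\mu_i(\mathbf t',\mathbf x)$ and $\mu_i(\mathbf t,\mathbf x)-\mu_i(\mathbf t,\mathbf x')$ have $L^2$ norm at least $\gamma$. Take polynomially many (in $B/\eta$) further triples $(\mathbf t,\mathbf x),(\mathbf t',\mathbf x),(\mathbf t,\mathbf x')$, with two cells per condition. These assign every $S_j$ to its correct block, with total failure probability at most $2\eta$.*

## 6 Examples

We verify the assumptions in three settings. The proofs of the two propositions appear in Appendix A.5.

**Hadamard interactions.** Let all coordinates of the treatment and context embeddings be independent and uniform on $[1,2]$. Let each parameter of $\mathbf z_x$ or $\mathbf z_t$ be its own embedding coordinate. Let each parameter of $\mathbf z_{tx}$ be the product of its own treatment coordinate and its own context coordinate. Such a product has density $\min(\log u,\log(4/u))$ on $[1,4]$, which is log-concave. After standardization, Assumption 4.1 holds with $\Lambda=O(n)$.

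**Injective decoders.** Call $K$ injective if it maps no nonzero finite signed measure to zero. Call a sequence of bounded statistics separating if no nonzero finite signed measure integrates them all to zero.

**Proposition 6.1.** *Suppose that Assumption 4.1 holds, $K$ is injective and $\phi_1,\phi_2,\dots$ is separating. For every $\varepsilon>0$, Assumption 5.1 holds with $\Phi=(1,\phi_1,\dots,\phi_{D-1})$ for some finite $D$ and $B$.*

Thus the latent means can be recovered to any accuracy under every injective kernel.

**Wide count decoders.** Let $\zeta$ be any measurable vector-valued map whose first $n$ coordinates are $\mathbf z$, such as a network with a skip connection. Let $\omega\in[1/\Lambda,1]$ satisfy $\mathbb E\exp(66\omega^2\|\zeta(\mathbf z)\|^2)\le\Lambda$. Draw loadings $a_1,\dots,a_k$ independently from $\mathrm{Normal}(0,\omega^2I)$, and give gene $l$ the mean expression

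$$
g_l(\mathbf z)=\exp\big(a_l\cdot\zeta(\mathbf z)-\omega^2\|\zeta(\mathbf z)\|^2/2\big).
$$

The second term is the limit, for many genes, of a softmax normalization.

**Proposition 6.2.** *Suppose that Assumption 4.1 holds. Let $K$ be any kernel with $\mathbb E[y_l\mid\mathbf z]=g_l(\mathbf z)$ and $\mathbb E[y_l^{12}\mid\mathbf z]\le\Lambda^{12}(1+g_l(\mathbf z)^{12})$ for all $l$. With probability at least $0.9$ over the loadings, $\Phi=(1,\mathbf y/\sqrt k)$ satisfies Assumption 5.1 with $B=\Lambda^C$ and $\varepsilon=\Lambda^C/\sqrt k$, where $C$ is absolute.*

With polynomially many genes, the algorithm therefore works on raw counts. The noise may combine overdispersion, dropout and arbitrary dependence between genes.

## 7 Discussion

For Gaussian factorized representations with a sufficiently varied population of conditions, unsupervised learning is at most polynomially harder than supervised linear probing of a few monomials. This holds without a noise model, and it requires many conditions but only six cells in each.

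The result has limits. Assumption 4.1 requires all $2n$ parameters to vary, so it does not describe a screen of only a few cell lines. We recover latent means and cell-level estimates, but not the decoder. The exponents are large and unoptimized, and we report no experiments. We do not know whether fewer than six cells suffice.

# Appendix

## A Proof of Theorems

Assumption 4.1 is in force throughout. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le\Lambda^Cb$, which absorbs absolute constants and powers of $n$.

Let $U$ be the interior of $\{\rho_0>0\}$ and let $\mathcal Q_r=[-r,r]^{2n}$. Put

$$
\partial_i=\frac{\partial}{\partial\mu_i},\qquad L_i=\frac{\partial}{\partial s_i}-\frac12\partial_i^2 .
$$

A smooth function on $U$ is *caloric* if every $L_i$ annihilates it.

### A.1 Smoothing and interior estimates

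The density $\rho$ may be rough and need not vanish at its boundary. We replace it by a smooth density that it nearly dominates.

**Lemma A.1.** *Let $0<\delta\le1/2$ and $r=\delta/(12\Lambda^2)$. There is a log-concave probability density $\nu_0$ with*

$$
(1-\delta)\nu_0(\theta)\le\rho_0(\theta+h)\qquad\text{for all }\theta\text{ and all }h\in\mathcal Q_{4r}. \tag{3}
$$

*Let $\psi$ be the probability density proportional to $\prod_{a=1}^{2n}(1-h_a^2/r^2)_+^4$, and let $\nu=\nu_0*\psi$. Then:*

1. *$(1-\delta)\nu\le\rho_0$;*
2. *$\mathrm{Var}_\nu F\lesssim\mathbb E_\nu\|\nabla F\|^2$ for smooth $F$ on $U$;*
3. *the covariance matrices of $\nu$ and $\rho$ are at least $\Lambda^{-C}I$.*

*Proof.* Let $\beta=\delta/(3\Lambda)$, and let $\nu_0$ be the law of $\theta=(1-\beta)\tilde\theta+\beta\theta^\circ$ with $\tilde\theta\sim\rho_0$. For $h\in\mathcal Q_{4r}=\mathcal Q_{\beta/\Lambda}$, log-concavity gives

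$$
\rho_0(\theta+h)\ge\rho_0(\tilde\theta)^{1-\beta}\rho_0(\theta^\circ+h/\beta)^\beta\ge e^{-\Lambda\beta}\rho_0(\tilde\theta)=e^{-\Lambda\beta}(1-\beta)^{2n}\nu_0(\theta).
$$

The last factor in front of $\nu_0$ is at least $1-3\Lambda\beta=1-\delta$. This proves (3), and averaging over $h$ proves item 1.

A log-concave random vector $Z$ satisfies the Poincaré inequality with constant $C\,\mathbb E\|Z-\mathbb EZ\|^2$ (Bobkov, 1999). The density $\nu$ is log-concave, being a convolution of log-concave densities, and its support has diameter $\lesssim1$. This proves item 2.

Taking $\delta=1/2$ gives $\mathrm{Cov}_{\rho_0}\succeq\frac12\mathrm{Cov}_\nu\succeq\frac12\mathrm{Cov}_\psi\succeq\Lambda^{-C}I$. For any $\delta$, we have $\mathrm{Cov}_\nu\succeq(1-\beta)^2\mathrm{Cov}_{\rho_0}$ and $\mathrm{Cov}_\rho\succeq\mathrm{Cov}_{\rho_0}/\Lambda$. ∎

By (3), the set $\operatorname{supp}\nu_0+\mathcal Q_{3r}$ is a compact subset of $U$.

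**Lemma A.2.** *If $\mathbb E|\phi(\mathbf z)|<\infty$, then $\mathbb E[\phi(\mathbf z)\mid\theta]$ is caloric. In particular, every response is caloric. For each multi-index $\alpha$ with $|\alpha|\le5$ and each $r\le1$, there is a signed measure $\chi_\alpha$ on $\mathcal Q_r$, of total variation at most $Cr^{-2|\alpha|}$, such that every caloric $f$ satisfies*

$$
\partial^\alpha f(\theta)=\int f(\theta-h)\,\chi_\alpha(dh)\qquad\text{whenever }\theta+\mathcal Q_r\subset U .
$$

*Proof.* In the natural parameters of the Gaussian family, the set on which $|\phi|$ is integrable is convex. It contains almost all of the open set corresponding to $U$, and hence all of it. There we may differentiate under the integral, and each $L_i$ annihilates the Gaussian density. For a response, take $\phi=\mathbb E[S\mid\mathbf z]$.

For the second claim, let $\mathcal H$ be the fundamental solution of $L=\partial_s-\frac12\partial_\mu^2$ on $\mathbb R^2$. Let $\varphi$ be a smooth cutoff supported in $(-1,1)^2$ and equal to $1$ near the origin. Then $\chi=\delta_0-L(\varphi\mathcal H)$ is a smooth function, and $f=f*\chi$ whenever $Lf=0$. The same holds for the rescaled kernel $r^{-3}\chi(\mu/r,s/r^2)$. Convolve in each of the at most five pairs $(\mu_i,s_i)$ on which $\alpha$ acts, and put the derivatives on the kernels. ∎

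Any pseudo-expectation satisfies the Cauchy–Schwarz inequality for polynomials of degree at most three. Repeated use of it gives, for linear forms $\ell,\ell_1,\dots,\ell_4$,

$$
|\tilde{\mathbb E}\ell_1\ell_2\ell_3\ell_4|\le\prod_a(\tilde{\mathbb E}\ell_a^4)^{1/4},\qquad
(\tilde{\mathbb E}\ell^2)^{1/2}\le(\tilde{\mathbb E}\ell^4)^{1/4}\le(\tilde{\mathbb E}\ell^6)^{1/6}. \tag{4}
$$

The same inequalities hold when $\tilde{\mathbb E}$ is followed by an average over $\theta$.

### A.2 Proof of Theorem 4.2

We prove a version for pseudo-expectations. Theorem 4.2 is the case in which $m=(f_1,\dots,f_4)$ and $\tilde{\mathbb E}$ is evaluation at the coordinate vectors.

**Proposition A.3.** *Let $m$ be a vector of responses and $f_k=\langle w_k,m\rangle$. Suppose that $\mathbb E\tilde{\mathbb E}(\kappa^2+\lambda^2)\le\varepsilon^2\le1$ and $\mathbb E\tilde{\mathbb E}f_1^6\le\Lambda^{18}$. Then there are linear forms $a_1,\dots,a_n,b$ in $w_1$ such that*

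$$
\mathbb E\tilde{\mathbb E}(f_1-a\cdot\mu-b)^2\lesssim\varepsilon^c .
$$

*Proof.* We derive two exact identities, set up an integration by parts, use it to bound the Hessian of $f_1$, and then integrate the Hessian.

**Step 1 (Differential identities).** Write $f=f_1$ and $v=f_2-f^2$. Fix $i$, and abbreviate $L_i$ by $L$ and $\partial_i$ by a prime. The product rule is $L(FG)=F\,LG+G\,LF-F'G'$. Since each $f_k$ is caloric,

$$
L\kappa=3f'f_2'-6ff'^2,\qquad L\lambda=f'f_3'+3f_2'^2-3f_2f'^2-6ff'f_2' .
$$

Also $\kappa'=f_3'-3f'f_2-3ff_2'+6f^2f'$ and $v'=f_2'-2ff'$. Substitution gives

$$
3(\partial_iv)^2=L_i\lambda-3f\,L_i\kappa-\partial_if\,\partial_i\kappa, \tag{5}
$$

$$
L_iv=(\partial_if)^2. \tag{6}
$$

These are identities between polynomials in $w$.

**Step 2 (Integration by parts).** Fix $\delta$, and take $r,\nu_0,\psi,\nu$ from Lemma A.1. Write $a\lessapprox b$ for $a\le(\Lambda/\delta)^Cb$. Let $F,G$ be polynomials of degree at most three in $w$, with coefficients smooth in $\theta$. Define

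$$
\langle F,G\rangle_\nu=\mathbb E_\nu\tilde{\mathbb E}FG,\qquad
\|F\|_\nu=\langle F,F\rangle_\nu^{1/2},\qquad
[G]=\sup_{h\in\mathcal Q_r}\big(\mathbb E_{\nu_0}\tilde{\mathbb E}\,G(\theta+h)^2\big)^{1/2}.
$$

For $|\alpha|\le2$, write the average over $\nu$ as $\int\psi(h)\,\mathbb E_{\nu_0}(\cdot)(\theta+h)\,dh$ and integrate by parts in $h$. We have $\int(\partial^\beta\psi)^2/\psi\le Cr^{-2|\beta|}$ for $|\beta|\le2$. So Cauchy–Schwarz gives

$$
|\langle\partial^\alpha F,G\rangle_\nu|\le Cr^{-2}\|F\|_\nu\max_{\beta\le\alpha}[\partial^\beta G]. \tag{7}
$$

By (3) and (4), $\mathbb E_{\nu_0}\tilde{\mathbb E}f(\theta+h)^4\lesssim1$ for $h\in\mathcal Q_{2r}$. Expand $(\partial^\alpha f)^4$ as a fourfold integral using Lemma A.2, and apply (4). This yields

$$
\mathbb E_{\nu_0}\tilde{\mathbb E}(\partial^\alpha f)(\theta+h)^4\lessapprox1\qquad(h\in\mathcal Q_r,\ |\alpha|\le5).
$$

Call $G$ *tame* if it is a product of at most two derivatives of $f$, each of order at most three. The empty product and $f$ itself are allowed. By the last bound and (7),

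$$
|\langle\partial^\alpha F,G\rangle_\nu|\lessapprox\|F\|_\nu\qquad\text{for tame }G\text{ and }|\alpha|\le2. \tag{8}
$$

**Step 3 (The Hessian is small).** Since $\nu\le2\Lambda\rho$, we have $\|\kappa\|_\nu+\|\lambda\|_\nu\lesssim\varepsilon$. Average (5) and apply (8) to each of its three terms. We get $\|\partial_kv\|_\nu^2\lessapprox\varepsilon$ for every $k$.

Fix $i$ and $k$, possibly equal. Let $u=\partial_if$, and now let primes denote $\partial_k$. Differentiating (6) gives $J:=2uu'=L_i\partial_kv$. As $uu'$ is tame,

$$
\|J\|_\nu^2=\langle L_i\partial_kv,J\rangle_\nu\lessapprox\|\partial_kv\|_\nu\lessapprox\varepsilon^{1/2}.
$$

The identity $2u'^4=u'^2J'-Ju'u''$ and (8) give $\|u'^2\|_\nu^2\lessapprox\|J\|_\nu\lessapprox\varepsilon^{1/4}$. Hence

$$
\|u'\|_\nu^2\le\|u'^2\|_\nu\lessapprox\varepsilon^{1/8},\qquad
\|u''\|_\nu^2=\langle\partial_ku',u''\rangle_\nu\lessapprox\|u'\|_\nu\lessapprox\varepsilon^{1/16}.
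$$

The heat equation gives $\partial u/\partial s_k=u''/2$ and $\partial f/\partial s_k=\partial_k^2f/2$. So all first derivatives of each $\partial_if$, and all $s$-derivatives of $f$, have $\nu$-norm $\lessapprox\varepsilon^{1/32}$.

**Step 4 (Integration).** On linear forms, $|\ell|=(\tilde{\mathbb E}\ell^2)^{1/2}$ is a Hilbert seminorm. The Poincaré inequality therefore applies to functions with values in linear forms, one orthonormal coordinate at a time. Put

$$
a_i=\mathbb E_\nu\partial_if,\qquad b=\mathbb E_\nu(f-a\cdot\mu),\qquad e=f-a\cdot\mu-b .
$$

Applying Poincaré to each $\partial_if$ and then to $e$ gives $\|e\|_\nu\lessapprox\varepsilon^{1/32}$.

It remains to pass from $\nu$ to $\rho$. By item 3 of Lemma A.1 and the bounded support,

$$
\sup_U|a\cdot\mu+b|\lesssim\|a\cdot\mu+b\|_\nu\lesssim1+\|e\|_\nu .
$$

Also $\mathbb E_{\rho_0}|f|^4\lesssim1$ by (4). The measure $\rho_0-(1-\delta)\nu$ is nonnegative, is at most $\rho_0$, and has mass $\delta$. Hence

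$$
\mathbb E|e|^2\lesssim\|e\|_\nu^2+\sqrt\delta\,(\mathbb E_{\rho_0}|e|^4)^{1/2}\lesssim\|e\|_\nu^2+\sqrt\delta\lesssim\delta^{-C}\varepsilon^{1/16}+\sqrt\delta .
$$

Choose $\delta=\frac12\varepsilon^{1/(32C)}$. ∎

### A.3 Proof of Theorem 4.3

Let $H$ be a symmetric matrix and $h$ a response. Then $L_i(\mu^\top H\mu-h)=-H_{ii}$. Applying (7) with $G=1$ and $\delta=1/2$ gives

$$
|H_{ii}|\lesssim\|\mu^\top H\mu-h\|_2 . \tag{9}
$$

We may assume that $\varepsilon$ is smaller than a sufficiently large power of $1/\Lambda$, since otherwise the theorem is trivial. By Theorem 4.2, $f_{S_j}=a_j\cdot\mu+e_j$ with $\|e_j\|_2\lesssim\varepsilon^c$ and $\|a_j\|\lesssim1$. Since $\|e_j\|_6\lesssim1$, the inequality $\|e_j\|_4^4\le\|e_j\|_2\|e_j\|_6^3$ gives $\|e_j\|_4\lesssim\varepsilon^c$.

Apply (9) to $H=(a_ja_l^\top+a_la_j^\top)/2$ and $h=h_{jl}$. This gives $|a_{ji}a_{li}|\lesssim\varepsilon^c$ for all $i$ and all $j\ne l$.

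Each $f_{S_j}$ has variance one, so there is an index $\pi(j)$ with $|a_{j\pi(j)}|\ge1/(2n)$. Then $|a_{l\pi(j)}|\lesssim\varepsilon^c$ for every $l\ne j$. Thus $\pi$ is injective, hence a permutation, and $a_j$ is small outside coordinate $\pi(j)$. Unit variance forces that coordinate to be within $\Lambda^C\varepsilon^c$ of $\pm1$. ∎

### A.4 Proof of Theorem 5.2

We control the sampling error and then analyze the three components in order. The constants $C_0,c_0$ are fixed first. Then $C_1$ is taken large, so that each quantity $(\Lambda/\eta)^C\varepsilon^c$ below is as small as needed. Finally $C_2$ is taken large. Write $\Gamma=\mathrm{Cov}(\mu)$.

**Step 1 (Sampling error).** Conditional independence of the cells gives $\mathbb E\hat M=M$. By Hölder's inequality, each summand of $\hat M$ has mean squared Frobenius norm at most $B^{12}$. The same bound holds for the summands of $\hat W$. By Chebyshev's inequality, with probability at least $1-\eta/2$, both estimates have Frobenius error at most

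$$
\Delta=2B^6/\sqrt{\eta N}.
$$

We work on this event. Our choice of $C_2$ makes $\Delta$ smaller than any fixed power of $\varepsilon/B$.

Taking positive semidefinite parts does not increase the Frobenius distance to a positive semidefinite target. So $\hat V$ and $\hat\Sigma$ have error at most $B^C\Delta$.

The tensor $\tilde{\mathbb E}(1,w)^{\otimes6}$, viewed as a square matrix, is positive semidefinite. Its Frobenius norm is therefore at most its trace, $\tilde{\mathbb E}(1+\|w\|^2)^3$. Under the last constraint of (2), replacing $\hat{\mathbb E}$ by $\mathbb E$ in the first two constraints changes them by at most $B^C\Delta$. Also $\operatorname{tr}X\le200B^6$.

**Step 2 (The span).** For each $i$, let $w^{(i)}$ consist of the probes for $z_i,z_i^2,z_i^3,z_i^4$. The exact Gaussian moments are $\lesssim1$ on $U$ and make (1) vanish. By Hölder's inequality, $w^{(i)}$ has $\|\kappa\|_2+\|\lambda\|_2\lesssim\varepsilon$ and $\|f_1\|_6\le\Lambda+\varepsilon\le\Lambda^2$. So the uniform distribution on $w^{(1)},\dots,w^{(n)}$ satisfies (2), with slack.

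For this distribution, the top $n$ eigenvalues of $Y$ are those of $\Gamma/n$, up to an error $\lesssim\varepsilon$. By Lemma A.1 we can fix $C_0$ so that $\Gamma/n\succeq2\tau I$. The maximum of $\Psi$ is then at least $n\tau$.

Now take the computed $\tilde{\mathbb E}$. Define the matrix $R\succeq0$ by letting $w^\top Rw$ be the squared $L^2$ distance from $\langle w,m\rangle$ to the affine functions of $\mu$. Then $\Sigma-R$ has rank at most $n$. Proposition A.3, applied at level $\sqrt{2\varepsilon}$, gives $\operatorname{tr}(RX)\lesssim\varepsilon^c$. Write

$$
Y=X^{1/2}(\Sigma-R)X^{1/2}+X^{1/2}RX^{1/2}+X^{1/2}(\hat\Sigma-\Sigma)X^{1/2}.
$$

The first term has rank at most $n$, and the other two have total trace norm at most $\tau/4$. Hence $\sum_{j>n}\sigma_j\le\tau/4$. Since $\Psi(X)\ge n\tau-\tau/4$, it follows that $\sigma_n\ge\tau/2$. Thus $\hat n=n$, and

$$
u_j^\top\hat\Sigma u_l=\mathbf 1_{j=l},\qquad \|u_j\|\le B^C,\qquad u_j^\top Ru_j\le2\operatorname{tr}(RX)/\tau\lesssim\varepsilon^c .
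$$

Moreover, $\langle u_j,m\rangle^2\le m^\top Xm/\sigma_j=\tilde{\mathbb E}f_1^2/\sigma_j$. By (4), this gives $\|F_j\|_6\lesssim1$.

Interpolating between $L^2$ and $L^6$ as in Appendix A.3, we obtain

$$
F=A\mu+e,\qquad\|e_j\|_4\lesssim\varepsilon^c,\qquad\|A\Gamma A^\top-I\|\lesssim\varepsilon^c . \tag{10}
$$

In particular, $\|A\|+\|A^{-1}\|\lesssim1$.

**Step 3 (The axes).** Let $a_1,\dots,a_n$ be the columns of $A$. Let $P$ be the orthogonal projection onto the span of the matrices $a_ia_i^\top$. Their Gram matrix has eigenvalues in $[\Lambda^{-C},\Lambda^C]$. For symmetric $Q$, put $H=A^\top QA$, so that $H_{ii}=\langle Q,a_ia_i^\top\rangle$. By (10),

$$
\|F^\top QF-\mu^\top H\mu\|_2\lesssim\varepsilon^c\|Q\| .
$$

The sampling error in the definition of $q$ is at most $\frac12\varepsilon^2B^{-2}(\|Q\|^2+\|w\|^2)$. So the minimization over $w$ is strictly convex, and $q$ is a well-defined quadratic form.

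If $PQ=0$, then $H$ has zero diagonal. A linear combination of the probes for $z_iz_l$ then shows that $q(Q)\lesssim\varepsilon^c\|Q\|^2$. For arbitrary $Q$, inequality (9) gives

$$
q(Q)\ge\Lambda^{-C}\|PQ\|^2-\Lambda^C\varepsilon^c\|Q\|^2 .
$$

By the first bound and the minimax principle, all but the top $n$ eigenvalues of $q$ are $\lesssim\varepsilon^c$. By the second, every unit $Q$ in the span of the corresponding eigenvectors has $\|PQ\|\lesssim\varepsilon^c$. That span has the same dimension as $\ker P$. Therefore $\|\hat P-P\|\lesssim\varepsilon^c$.

We have $PG=A\,\mathrm{diag}(d)A^\top$ and $PG'=A\,\mathrm{diag}(d')A^\top$. Here $d,d'$ are independent centered Gaussian vectors, whose covariance is the inverse of the Gram matrix above. Let $\gamma_0=(\eta/\Lambda)^C$. By Gaussian tail and small-ball bounds, the following hold together with probability at least $1-\eta/2$:

- $\|G\|,\|G'\|\le1/\gamma_0$;
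- $\gamma_0\le|d_i'|\le1/\gamma_0$ for all $i$;
- the ratios $d_i/d_i'$ differ pairwise by at least $\gamma_0$ (condition on $d'$).

On this event,

$$
A^{-1}(\hat PG)(\hat PG')^{-1}A=\mathrm{diag}(d_i/d_i')+E,\qquad\|E\|\le(\Lambda/\eta)^C\varepsilon^c .
$$

The Gershgorin discs of this real matrix are disjoint, so its eigenvalues are real and simple. A left eigenvector $x$ for the eigenvalue near $d_i/d_i'$ satisfies $|x_l|\le2\|E\|\|x\|/\gamma_0$ for $l\ne i$.

The vectors $p_j^\top A$ are these left eigenvectors. Since $\|p_j\|=1$, (10) shows that $p_j^\top A\mu$ has variance close to one. So for some permutation $\pi$ and signs $\varsigma_j$,

$$
\|\varsigma_j\langle w_j^\circ,m\rangle-\mu_{\pi(j)}\|_2\le(\Lambda/\eta)^C\varepsilon^c\le\xi .
$$

For the last inequality, we take $c_0=\min(c,1)/2$.

**Step 4 (Single cells).** Fix $j$, let $i=\pi(j)$, and assume without loss of generality that $\varsigma_j=1$. Let $S^*$ attain $\mathrm{OPT}_i$. Its response is within $2\xi$ of $\langle w_j^\circ,m\rangle$, so it is feasible in Section 5.3. The output therefore satisfies

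$$
\|f_{S_j}-\mu_i\|_2\le4\xi\le\eta,\qquad\mathbb ES_j^2\le\mathbb E(S^*)^2+3\varepsilon . \tag{11}
$$

This proves the first claim.

For the second, let $S$ be either $S_j$ or $S^*$. Put $T=S-z_i$, $\;t_S=(\mathbb ET^2)^{1/2}$ and $g=\mathbb E[T\mid\theta]$. Then $g$ is caloric and $\|g\|_2\le4\xi$. Differentiating the Gaussian density gives Stein's identity,

$$
s_i\,\partial_ig=\mathbb E[T(z_i-\mu_i)\mid\theta].
$$

Consequently,

$$
\mathbb E[Tz_i]=\mathbb E[\mu_ig+s_i\partial_ig],\qquad|s_i\partial_ig|\le(\Lambda\,\mathbb E[T^2\mid\theta])^{1/2}.
$$

Bound $\rho$ by $\Lambda\rho_0$, and split $\rho_0$ into $(1-\delta)\nu$ and a remainder of mass $\delta$. On the first part, Lemma A.2 and (3) give $\mathbb E_\nu|\partial_ig|\lesssim\delta^{-2}\xi$. On the remainder, use the pointwise bound and Cauchy–Schwarz. With $\delta=\xi^{2/5}$, this gives

$$
|\mathbb E[Tz_i]|\lesssim\delta^{-2}\xi+\sqrt\delta\,t_S,\qquad\text{so}\qquad|\mathbb E[Tz_i]|\le\xi'(1+t_S),\quad\xi'=\Lambda^C\xi^{1/5}.
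$$

Now $t_S^2=\mathbb ES^2-\mathbb Ez_i^2-2\mathbb E[Tz_i]$. Subtract this identity for $S^*$ from the one for $S_j$, and use (11):

$$
t_{S_j}^2-t_{S^*}^2\le3\varepsilon+\xi'(6+t_{S_j}^2+t_{S^*}^2).
$$

For large $C_1$, this implies $t_{S_j}^2\le(1+\eta)\mathrm{OPT}_i+\eta$.

**Step 5 (Running time).** The program of Section 5.1 has $D^{O(1)}$ variables, one semidefinite constraint of size $D^{O(1)}$ and a bounded feasible set. Mixing the feasible distribution of Step 2 with a little standard Gaussian gives a point at inverse-polynomial distance from the boundary. The ellipsoid method therefore solves the program to the required accuracy in polynomial time. The convex quadratic programs of Section 5.3 are handled in the same way, since a slightly shrunken $S^*$ is strictly feasible. The remaining operations are linear algebra, needed only to inverse-polynomial accuracy. ∎

### A.5 Remaining proofs

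**Proof of Corollary 5.3.** The $L^2$ norm of $f_{S_j}(\mathbf t,\mathbf x)-f_{S_j}(\mathbf t',\mathbf x)$ is within $2\eta\le\gamma/5$ of the corresponding norm for $\mu_{\pi(j)}$. The latter is $0$ for a context coordinate, $\sqrt2$ for a treatment coordinate, and at least $\gamma$ for an interaction coordinate.

The product of two differences of $S_j$, computed on disjoint cells, estimates the squared norm without bias. Its variance is at most $16B^8$. Average over the triples and threshold at $\gamma^2/4$. Do the same for the switch of context. Chebyshev's inequality and a union bound finish the proof. ∎

**Proof of Proposition 6.1.** Let $\bar p$ be the law of $\mathbf z$ pooled over conditions. Suppose that $h\in L^{6/5}(\bar p)$ is orthogonal to every function $\mathbb E[\phi_a\mid\mathbf z]$. Then $K$ maps the measure $h\bar p$ to zero, so $h=0$. By the Hahn–Banach theorem, these functions span a dense subspace of $L^6(\bar p)$.

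Each required monomial lies in $L^6(\bar p)$, so it can be approximated within $\varepsilon$ by a finite combination. Conditioning on $\theta$ does not increase the $L^6$ error. ∎

**Proof of Proposition 6.2.** For a required monomial $\mathbf z^\alpha$, put

$$
c_\alpha(a)=\omega^{-|\alpha|}\prod_{i\le n}\mathrm{He}_{\alpha_i}(a^{(i)}/\omega),
$$

where $\mathrm{He}$ denotes the Hermite polynomials and $a^{(i)}$ is the $i$th coordinate of $a$. Weighting the law of $a_l$ by $g_l(\mathbf z)$ turns it into $\mathrm{Normal}(\omega^2\zeta(\mathbf z),\omega^2I)$. Since $\mathbb E\,\mathrm{He}_j(Z)=b^j$ for $Z\sim\mathrm{Normal}(b,1)$, we get $\mathbb E_{a_l}[c_\alpha(a_l)g_l(\mathbf z)]=\mathbf z^\alpha$.

Give gene $l$ the weight $c_\alpha(a_l)/\sqrt k$. The resulting probe has conditional mean $k^{-1}\sum_lc_\alpha(a_l)g_l(\mathbf z)$ given $\mathbf z$. For fixed $\mathbf z$, this is an average of independent terms with mean $\mathbf z^\alpha$.

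Averaging over both the loadings and $\mathbf z$, we have $\mathbb Ec_\alpha^{12}\lesssim1$ and $\mathbb Eg_l^{12}=\mathbb E\exp(66\omega^2\|\zeta\|^2)\le\Lambda$. So each term has sixth moment $\lesssim1$. By the Marcinkiewicz–Zygmund inequality, the expected sixth power of the error is $\lesssim k^{-3}$.

The expected squared norm of the weights is $\mathbb Ec_\alpha^2\lesssim1$. Also $\mathbb E\|\mathbf y/\sqrt k\|^{12}\le k^{-1}\sum_l\mathbb Ey_l^{12}\lesssim1$. Apply Markov's inequality over the loadings, with a union bound over the at most $n^2+4n$ monomials. Conditioning on $\theta$ then gives Assumption 5.1. ∎
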